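# A Short Proof of Identification for Sparse Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal data usually agree with many distributions over preference lists. Farias, Jagabathula and Shah showed that a distribution meeting a signature condition and an integer linear independence condition is the only sparsest one that agrees with its exact marginals. Here the independence condition must hold up to a sufficiently large coefficient bound, and lists that the data cannot distinguish are treated as the same. We prove this theorem by writing down one linear relation and cancelling a coefficient. The argument needs no case analysis, no recovery algorithm and no sign condition on the competing model. One further inequality shows that random models of suitably small support meet the conditions for comparison, top-set and ranking data. An example shows that the coefficient bound must grow at least exponentially with the support size.

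## 1. Introduction

A seller who describes customers by their preference lists has $N!$ probabilities to learn, and observes only a few linear combinations of them. One response is to explain the observations with as few lists as possible. When does this return the model that generated the data?

Farias, Jagabathula and Shah (2013), henceforth FJS, answer with two conditions. Each list in use should have an observation to which it alone contributes, and the probabilities of these lists should satisfy no small integer relation. Their main identification result (Theorem 2) says that these conditions suffice. Their Theorem 3 says that sparse random models satisfy them. This note gives simpler proofs of both. Our Theorems 1–3 are numbered to match theirs.

### 1.1. Contributions

- **Identification.** The FJS proof splits into two cases. One is excluded by a dimension count. In the other, a mass balance matches the probabilities of two competing models, and the supports are then matched by running a recovery algorithm whose correctness is a separate theorem. We replace all of this by one observation. On a competing support of size at most $K$, any row of the data matrix is linearly related to the $K$ signature rows, and the independence condition dictates the coefficients. The conclusion follows by reading off the relation, even for competitors with negative weights.

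- **Random models.** FJS treat their three data types by a second-moment calculation, the birthday problem and an external lemma. We use one elementary inequality for all three. For comparison data it extends their range $K=o(\log N)$ to $K\le(1-\varepsilon)\log_2N$.

- **The hypotheses.** FJS require the coefficient bound $C\ge K$ to be sufficiently large, without giving a value. We show that $2(K+1)^K$ suffices and that $C=K$ does not.

For completeness we also prove their Theorem 1, on the sparsity of the models behind robust revenue predictions. We do not revisit their algorithms or their approximation result (Theorem 4).

### 1.2. Relevant Literature

The two conditions come from Jagabathula and Shah (2008, 2011) and Farias et al. (2009). Later work of Farias et al. (2020) uses signatures for approximate recovery from noisy data. We know of no proof of the uniqueness theorem simpler than the one in FJS.

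Several of our ingredients have precedents. Passing from a dependence among 0–1 rows to an integer relation among probabilities is the dimension count of FJS. What changes here is that we include one extra row and use the relation to compute, where they use it to reach a contradiction. The size of the relation is bounded by the pigeonhole argument of Siegel's lemma. Our last step says that the affine hull of columns with signatures contains no other 0–1 vector. This is the observation behind uniqueness under *separability* in Slawski et al. (2013, Proposition 2).

For random models, the use of disjoint pairs and of top choices follows FJS. The range $K\le(1-\varepsilon)N\ln N$ for ranking data is Theorem III.3 of Jagabathula and Shah (2011). As we recall it, exposing one product at a time is also their method, and we claim no novelty for that case.

## 2. The Model and the Two Programs

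### 2.1. Choice Model

Label the products $1,\dots,N$, counting the no-purchase option as one of them. A preference list is a permutation $\sigma\in S_N$, where $\sigma(i)$ is the rank of product $i$. A choice model is a probability distribution $\lambda$ on $S_N$, and $\|\lambda\|_0$ is the size of its support.

### 2.2. Data

We observe $y=A\lambda$ exactly, where $A\in\{0,1\}^{m\times N!}$ is known and has columns $A(\sigma)$. Theorems 1 and 2 allow any such matrix. Theorem 3 concerns three examples.

- *Comparison data:* one row for each $i\ne j$, indicating $\sigma(i)<\sigma(j)$.
- *Ranking data:* one row for each $i,r$, indicating $\sigma(i)=r$.
- *Top-set data:* the comparison rows, and one row for each $i$, indicating $\sigma(i)=1$.

In each example, distinct permutations have distinct columns.

### 2.3. Problem Formulations

The models that agree with the data form the polytope
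$$P(y)=\{\mu\ge0:\ A\mu=y,\ \mathbf 1^\top\mu=1\}.$$
The robust revenue prediction of FJS minimizes a linear function over $P(y)$. The sparsest fit solves
$$\text{minimize }\ \|\mu\|_0\quad\text{subject to }\ \mu\in P(y).\tag{1}$$

## 3. The Sparsest Consistent Model

All proofs are in the appendix.

### 3.1. Sparsity for Typical Data

Let $\mathcal Y$ be the convex hull of the columns of $A$, and let $r$ be its dimension.

**Theorem 1.** *For almost every $y\in\mathcal Y$, with respect to $r$-dimensional Lebesgue measure, every basic feasible solution of $P(y)$ and every solution of (1) has support size exactly $r+1$.*

FJS bound the difference between these two support sizes by one. Their argument, with dimension counted affinely, shows that it is zero.

### 3.2. Identifiable Models

Let $\lambda$ have support $\{\sigma_1,\dots,\sigma_K\}$, and put $v_i=\lambda(\sigma_i)$.

*Signature Condition.* For each $i$ there is a row $d(i)$ with $A(\sigma_i)_{d(i)}=1$ and $A(\sigma_j)_{d(i)}=0$ for all $j\ne i$. In particular, $y_{d(i)}=v_i$.

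*Linear Independence Condition.* If $c_1,\dots,c_K$ are integers with $|c_i|\le C$ and $\sum_i c_iv_i=0$, then every $c_i$ is zero.

**Theorem 2 (Main theorem).** *Suppose $\lambda$ satisfies both conditions with $C\ge2(K+1)^K$, and let $y=A\lambda$. Let $\mu$ be any real vector with $A\mu=y$, $\mathbf 1^\top\mu=1$ and $\|\mu\|_0\le K$. Then the support of $\mu$ can be listed as $\tau_1,\dots,\tau_K$ with*
$$A(\tau_i)=A(\sigma_i),\qquad \mu(\tau_i)=v_i\qquad(1\le i\le K).$$
*Thus $\lambda$ solves (1), and it is the only solution if the columns of $A$ are distinct.*

The proviso about columns is implicit in FJS, whose proof also recovers the columns $A(\sigma_i)$. Some such proviso is unavoidable, since moving the mass of $\sigma_i$ to another list with the same column changes neither the data nor the sparsity.

**Random models.** Draw $\sigma_1,\dots,\sigma_K$ independently and uniformly from $S_N$. Independently, draw $(v_1,\dots,v_K)$ from a distribution with a density on the simplex, and give $\sigma_i$ mass $v_i$. This includes the FJS model, which normalizes independent uniform draws from a positive interval.

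**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and suppose that*

- *$K\le(1-\varepsilon)\log_2N$ for comparison data,*
- *$K=o(\sqrt N)$ for top-set data, or*
- *$K\le(1-\varepsilon)N\ln N$ for ranking data.*

*With probability $1-o(1)$ as $N\to\infty$, the random model has support size $K$ and satisfies both conditions, for every $C$. It is then the only solution of (1).*

These ranges contain the FJS ranges $o(\log N)$, $o(\sqrt N)$ and $O(N)$.

The next result shows that a large value of $C$ is required by the theorem itself, whatever proof is used.

**Proposition 4.** *Let $s\ge1$, $K=3s+1$ and $N\ge2K$. For each of the three data types, some model of support size $K$ satisfies the signature condition, satisfies linear independence for every $C<2^s$, and is not the unique solution of (1).*

Taking $s=4$ rules out $C=K=13$. The uniqueness statement in Theorem III.1 of Jagabathula and Shah (2011, arXiv version), which takes $C=K$, therefore needs a larger constant. Conclusions about random models are unaffected, since random weights almost surely satisfy no integer relation at all.

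## 4. Conclusion and Further Directions

The two conditions have separate roles. Independence forces every column of an equally sparse competitor into the affine hull of the true columns. Signatures ensure that this hull contains no other 0–1 vector. It would be interesting to determine the smallest sufficient $C$ for each data type, and to replace signatures by a weaker property of the hull that holds for larger random supports.

## References

Farias, V. F., S. Jagabathula, D. Shah. 2009. A data-driven approach to modeling choice. *Advances in Neural Information Processing Systems* 22.

Farias, V. F., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science* 59(2) 305–322. Theorem numbers refer to the preprint, arXiv:0910.0063.

Farias, V. F., S. Jagabathula, D. Shah. 2020. Inferring sparse preference lists from partial information. *Stochastic Systems* 10(4) 335–360. See also *Sparse choice models*, arXiv:1011.4339.

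Jagabathula, S., D. Shah. 2008. Inferring rankings under constrained sensing. *Advances in Neural Information Processing Systems* 21.

Jagabathula, S., D. Shah. 2011. Inferring rankings using constrained sensing. *IEEE Transactions on Information Theory* 57(11). arXiv:0910.0895.

Slawski, M., M. Hein, P. Lutsik. 2013. Matrix factorization with binary components. *Advances in Neural Information Processing Systems* 26. arXiv:1401.6024.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

A basic feasible solution uses affinely independent columns, so it uses at most $r+1$ of them. The convex hulls of at most $r$ columns are finite in number and have dimension below $r$, so their union has measure zero. For $y$ outside this union, every member of $P(y)$ uses at least $r+1$ columns. Since $P(y)$ has a basic feasible solution, both claims follow. ∎

### A.2. Proof of Theorem 2

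Any $K+1$ vectors of zeros and ones in dimension at most $K$ satisfy a nontrivial integer relation with coefficients bounded in absolute value by $H=(K+1)^K$. Indeed, their $(H+1)^{K+1}$ combinations with coefficients in $\{0,\dots,H\}$ take at most $((K+1)H+1)^K\le H(H+1)^K$ values, so two of them coincide.

Append a row of ones to $A$ and an entry $1$ to $y$, so that $A\lambda=A\mu=y$ still holds. Let $T$ be the support of $\mu$, and fix any row $d$. As $|T|\le K$, the rows $d,d(1),\dots,d(K)$, restricted to $T$, satisfy such a relation:
$$c_0A(\tau)_d=\sum_{i=1}^Kc_iA(\tau)_{d(i)}\qquad(\tau\in T).\tag{2}$$
Multiplying by $\mu(\tau)$ and summing gives $c_0y_d=\sum_ic_iv_i$. Since $y_d=\sum_iA(\sigma_i)_d\,v_i$, this says
$$\sum_{i=1}^K\bigl(c_i-c_0A(\sigma_i)_d\bigr)v_i=0.$$
The coefficients are integers of absolute value at most $2H\le C$, so $c_i=c_0A(\sigma_i)_d$ for every $i$. The relation is nontrivial, so $c_0\neq0$, and we may cancel it from (2). As $d$ was arbitrary,
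$$A(\tau)=\sum_{i=1}^KA(\tau)_{d(i)}\,A(\sigma_i)\qquad(\tau\in T).$$
The coefficients $A(\tau)_{d(i)}$ are zeros and ones, and the appended row says that they sum to one. Hence each $A(\tau)$ equals some $A(\sigma_i)$.

Row $d(i)$ of $A\mu=y$ now says that the members of $T$ with column $A(\sigma_i)$ have total mass $v_i>0$. So each of these $K$ distinct columns occurs in $T$, and since $|T|\le K$, each occurs exactly once. ∎

### A.3. Proof of Theorem 3

For each nonzero $c\in\mathbb Z^K$, the equation $\sum_i c_iv_i=0$ defines a null subset of the simplex. Linear independence therefore holds for all $C$ almost surely. It remains to find for each $i$ a row that equals one on $\sigma_i$ and zero on every $\sigma_j$ with $j\ne i$. Such rows also force the sampled lists to be distinct.

Condition on $\sigma_1$ and relabel the products so that it is the identity. The other lists remain independent and uniform. Suppose that rows $d_1,\dots,d_n$ equal one on the identity and that, for uniform $\tau$,
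$$\mathbb P\bigl(A(\tau)_{d_t}=1\ \big|\ A(\tau)_{d_1},\dots,A(\tau)_{d_{t-1}}\bigr)\le p\qquad(1\le t\le n).$$
Reveal these rows one at a time on $\sigma_2,\dots,\sigma_K$. Given what has been revealed, these lists are still independent. The next row is therefore a signature for $\sigma_1$ with conditional probability at least $q=(1-p)^{K-1}$. By symmetry and a union bound,
$$\mathbb P(\text{some list has no signature})\le K(1-q)^n\le Ke^{-nq}.\tag{3}$$
We now choose the rows.

1. *Top-set data.* Use the single row $\tau(1)=1$, so $n=1$ and $p=1/N$. The failure probability is at most $K(1-q)\le K^2/N=o(1)$.

2. *Comparison data.* Use the rows $\tau(2t-1)<\tau(2t)$ for $t\le n=\lfloor N/2\rfloor$. These are independent fair coins, so $p=1/2$ and $q\ge N^{\varepsilon-1}$. Then $nq=\Omega(N^\varepsilon)$, and (3) tends to zero.

3. *Ranking data.* Use the rows $\tau(t)=t$ for $t\le n=\lfloor\varepsilon N/2\rfloor$. Given $\tau(1),\dots,\tau(t-1)$, the rank $\tau(t)$ is uniform on $N-t+1$ values, so we may take $p=1/(N-n+1)$. Since $1-p\ge e^{-1/(N-n)}$,
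$$q\ge e^{-K/(N-n)}\ge N^{-(1-\varepsilon)/(1-\varepsilon/2)}\ge N^{\varepsilon/2-1}.$$
Then $nq=\Omega(N^{\varepsilon/2})$, and (3) tends to zero.

Uniqueness follows from Theorem 2. ∎

### A.4. Proof of Proposition 4

For $x\in\{0,1\}^K$, let $\pi_x$ be the identity with products $2i-1$ and $2i$ exchanged whenever $x_i=1$. For each data type, every entry of $A(\pi_x)$ is a constant, some $x_i$, or some $1-x_i$, and each $x_i$ occurs as an entry. Two consequences follow. The data of a mixture of these lists depend only on the mean of $x$. Also, the lists $\pi_{e_1},\dots,\pi_{e_K}$, where $e_i$ are the unit vectors, have signatures.

Name the $K$ coordinates $z_0,\dots,z_s,a_1,\dots,a_s,b_1,\dots,b_s$. Let $x^1,\dots,x^{3s}$ be the indicator vectors of the sets
$$\{z_{t-1},a_t\},\qquad\{z_{t-1},b_t\},\qquad\{a_t,b_t,z_t\}\qquad(1\le t\le s).$$
Choose positive numbers $u_1,\dots,u_{3s}$ that are linearly independent over $\mathbb Q$, scaled so that the entries of $v=\sum_ju_jx^j$ sum to one. Every entry of $v$ is positive, and $\sum_ju_j\le1/2$.

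Let $\lambda$ give mass $v_i$ to $\pi_{e_i}$. Let $\mu$ give mass $u_j$ to $\pi_{x^j}$ and the remaining mass to $\pi_0$. These are different models of support size $K$. Under both the mean of $x$ is $v$, so they produce the same data.

Finally, suppose that $c\in\mathbb Z^K$ satisfies $c^\top v=0$. Independence of the $u_j$ gives $c^\top x^j=0$ for every $j$, that is,
$$c_{a_t}=c_{b_t}=-c_{z_{t-1}},\qquad c_{z_t}=2c_{z_{t-1}}\qquad(1\le t\le s).$$
If $c\ne0$, then $c_{z_0}\ne0$ and so $|c_{z_s}|\ge2^s$. Thus $\lambda$ satisfies linear independence for every $C<2^s$. ∎
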